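# One Score Suffices: Optimal Support-Seeking for Multi-Step Agents with Irreversible Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

For an agent that makes a single decision, the cheapest way to control missed-support error is to threshold the probability that support helps. We study tasks of up to $H$ steps in which an unneeded call changes nothing, while one missed correction silently ruins the task and makes later calls useless. Thresholding the same probability can then cost $\Omega(H)$ times the optimum.

We prove that, for every distribution over such tasks, this partially observed control problem is still solved by thresholding one score, the same at every error level. The score minimizes an explicit convex loss, and excess loss bounds suboptimality with no dependence on $H$. If the score is linear in $d$ features, convex programming learns a policy that is optimal up to $\varepsilon$ in miss probability. It uses $d\varepsilon^{-4}\,\mathrm{polylog}(dH/\varepsilon)$ fully supported tasks, together with rollouts of the unaided agent. An online version keeps the task-level error below its target at all times, with high probability, on every stream of tasks. On i.i.d. streams with a linear score, it also approaches the optimal cost.

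## 1 Introduction

Kiyani, Noorani, Pappas and Hassani [1] formulate support-seeking as an optimization problem: call a human or a tool as rarely as possible, while rarely acting alone when a call would have helped. They show that the optimal rule thresholds the *value of support*, the probability that a call improves the output.

Their theorem concerns one decision. The failures that motivate it, such as overwriting a record or moving funds, usually occur inside a long task. What matters to the user is whether the task contained any uncorrected error. We therefore ask:

> *When should an agent seek support if one missed call ruins the task, and nothing tells it that this has happened?*

Two obstacles separate this question from the one-step problem.

**Calls are coupled.** A correction is worth buying only if the other errors in the task are also corrected. It also changes the rest of the trajectory, and hence the calls needed later.

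**The state is hidden.** After acting alone, the agent does not know whether the task is still intact, so it may keep paying for support on a task that has already failed. How often this happens depends on its own earlier decisions.

These features suggest that one must learn a model of the environment and plan in it. We show that convex supervised learning is enough.

**1. An exact solution.** In the model of Section 3, where errors are irreversible and calls after a miss have no effect, one score is optimal at all error levels. It minimizes a convex loss, and for one-step tasks with unit costs it is the value of support (Theorem 3.2). Costs may vary across instances, and no Markov assumption is needed.

**2. Learning and online control.** Given fully supported tasks and unaided rollouts, a linear score can be learned from a sample that is polylogarithmic in the horizon, up to the approximation error of the class (Theorem 4.1). Random audits of whole tasks then give distribution-free error control. On i.i.d. streams their total cost is polylogarithmic in the number of tasks, at any fixed accuracy (Theorem 4.2).

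**3. The role of the assumptions.** If calls on a failed task can still return corrections, exact optimization becomes NP-hard. A capped version of our policy stays within a factor $e/(e-1)$ in both cost and error, whatever happens after a miss (Proposition 5.1).

## 2 Related Works

We discuss the closest results here and credit the tools we use in Section 7.

**Multi-step help-seeking.** KnowNo [2] controls task-level failure by calibrating the smallest score along the correct trajectory. We borrow both that trajectory and that minimum. Its efficiency statement concerns the size of prediction sets, rather than the number of requests. Rayan and Tewari [3] give consistent surrogates for a sum of per-token deferral losses and for a single handover. Neither work characterizes the cheapest policy under a task-level constraint.

**Efficiency under coverage constraints.** Gollapudi et al. [4] use parametric minimum cuts to obtain nested subgraphs that cover a random route. For a finitely supported distribution with no calls after a miss, our Lagrangian has the form of theirs. The new points here are that the structure survives hidden failures and policy-dependent trajectories, and that it yields a loss which generalizes to unseen histories. Adversarial validity has been combined with stochastic efficiency for set selection in [5].

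## 3 Fundamentals of Multi-Step Support

At each step the agent has an observation $o$, consisting of its input and its proposed output. A *history* is $x=(o_1,b_1,\dots,o_{h-1},b_{h-1},o_h)$, where the flag $b_i$ equals $1$ if a correction was received at step $i$. A call at $x$ costs $c(x)\ge1$. All functions are assumed measurable.

**Tasks.** A task $\omega$ has two parts.

- The *reference run* $(o_1,g_1,\dots,o_N,g_N)$ is what happens when support is called at every step. Here $g_h=1$ means that support corrects step $h$. Write $X_h=(o_1,g_1,\dots,o_h)$, $B=\{h:g_h=1\}$ and $G=\mathbf 1\{B\ne\emptyset\}$.
- For each $h\in B$, the *tail* $D_h$ is the possibly empty list of histories visited if step $h$ is the first to go uncorrected. These extend $(X_h,0)$, and all their later flags are $0$.

The agent follows the reference run until it skips a step $h\in B$, and then follows $D_h$. A call at a step with $g_h=0$, or on a tail, is paid for and changes nothing. A history can lie on the reference run of one task and on a tail of another, so failure is in general unobserved.

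We assume that calling at every step of any run costs at most $H$. With unit costs, $H$ is the horizon. The law of $\omega$ is otherwise arbitrary, with $\pi:=\mathbb P(G=1)>0$.

**Error and cost.** A deterministic policy maps histories to $\{0,1\}$, where $1$ means a call. A general policy draws a deterministic one before the task starts. This covers all randomized adaptive rules, because past actions can be recomputed from the history and the random seed. Let $\mathrm{cost}(a,\omega)$ be the total spent on the run, and let
$$\mathrm{miss}(a,\omega)=1-\prod_{h\in B}a(X_h).$$
Write $C(a)$ and $M(a)$ for their expectations. The task-level version of the problem in [1] is
$$\mathrm{OPT}(\alpha)=\inf\{C(a):M(a)\le\alpha\pi\}.$$
We call $M(a)/\pi$ the *error* of $a$.

**Value of support.** The natural score is $\mathrm{val}(x)=\mathbb P(g_h=1\mid X_h=x)$. Thresholding it can be far from optimal, even at a much larger error.

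**Proposition 3.1.** *For every integer $H\ge1$ and $\alpha\in(0,1/4]$, there is a task law with unit costs and $\mathrm{OPT}(\alpha)\le1$ on which every random threshold on $\mathrm{val}$ with error at most $1/2$ costs at least $\alpha H/6$.*

**The loss.** For a real-valued score $s$ on histories, define
$$\boxed{\ \ell(s,\omega)=\sum_{h=1}^N c(X_h)\,s(X_h)_+\;+\sum_{h\in B}\sum_{x\in D_h}c(x)\big(s(x)-s(X_h)\big)_+\;-\;G\log\min_{h\in B}s(X_h).\ }$$
The last term is $0$ if $B=\emptyset$, and the loss is $+\infty$ if the minimum is not positive. Each term is convex in $s$. The first charges for calls, and the second charges for calls wasted after a miss. The third rewards only the lowest-scored step that needs correction.

Let $L(s)=\mathbb E\,\ell(s,\omega)$ and $L^\star=\inf_sL(s)$. Let $\mathrm{OPT}_s(\alpha)$ be the optimum over policies $\mathbf 1\{s>\tau\}$ whose threshold $\tau\in(0,\infty]$ is drawn once per task.

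**Theorem 3.2.** *For every task law in this model, $L^\star$ is finite and attained. Moreover:*

*(a) Let $s^\star$ be any minimizer. For every $\alpha\in(0,1)$ there is $\tau>0$ such that a mixture of $\mathbf 1\{s^\star>\tau\}$ and $\mathbf 1\{s^\star\ge\tau\}$ attains $\mathrm{OPT}(\alpha)$.*

*(b) For every score $s$ and $\alpha\in(0,1)$,*
$$\mathrm{OPT}_s(\alpha')\le\mathrm{OPT}(\alpha)\qquad\text{whenever}\qquad\alpha'>\alpha+\sqrt{\frac{L(s)-L^\star}{\pi}}.$$

For one-step tasks the loss is $cs_+-g\log s$, whose minimizer is $\mathrm{val}/c$. Part (a) therefore contains Theorem 3.1 of [1]. Part (b) shows that excess loss is not amplified by the length of the task.

The proof rests on a simplification of the cost. Whether a tail is visited depends on a product of many earlier decisions. All but one of them are recorded in the tail's histories, and can be removed by a harmless normalization of the policy. What remains is $(1-a(X_h))\,a(x)$, a directed cut. The Lagrangian is thus submodular, and its minimizers can be chosen nested as the price of a miss varies.

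The theorem also allows support to expose a failure. Suppose costs are $1$ and a failed task is stopped at the $\kappa$-th call on its tail. Theorem 3.2 then holds with each sum over $D_h$ in $\ell$ restricted to its $\kappa$ largest terms.

## 4 Online Algorithm and Guarantees

Fix features $\phi(x)\in\mathbb R^d$, a convex set $\Theta\subseteq\mathbb R^d$, and scores $s_\theta=\langle\theta,\phi\rangle$. The approximation error is
$$A=\inf_{\theta\in\Theta}L(s_\theta)-L^\star.$$
Training tasks are observed in full. The reference run comes from calling support at every step. The tails are rollouts of the unaided agent, for example in a sandbox, and require no support.

**Learning a policy.** A learned score may occasionally trigger very many calls, so we also learn a spending cap. The policy *$a$ capped at $k$* follows $a$, but stops calling for good once a call would take its spending above $k$.

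Given $\varepsilon,\zeta\in(0,1)$, set $J=\lceil\log_2(2/\zeta)\rceil$ and
$$\Delta=\sqrt{\tfrac8m\Big[(d+2)\log(4mH^2)+\log\tfrac{8Jm}{\zeta}\Big]},\qquad\eta=(2\lceil\log_2m\rceil+2)\Delta,$$
where $m\ge8$ is the least integer with $\eta\log(mH)\le\varepsilon^2/16$.

> **Algorithm 1.** Split $Jm$ tasks into $J$ batches of size $m$. Hats denote batch averages.
>
> 1. In each batch, find $\hat\theta$ minimizing $\hat{\mathbb E}\,\ell(s_\theta,\omega)$ over $\Theta$ to within $1/m$.
> 2. Let $a=\mathbf 1\{s_{\hat\theta}>\tau\}$, where $\tau$ is $0$ or a positive score occurring in the batch. Let $k$ be $0$ or a cost of $a$ in the batch. For every such choice, list $a$ capped at $k$, with the certificate
> $$\bar C=\hat{\mathbb E}\min\{\mathrm{cost}(a),k\}+k\Delta,\qquad\bar M=\hat{\mathbb E}\,\mathrm{miss}(a)+\hat{\mathbb P}(\mathrm{cost}(a)>k)+2\Delta.$$
> Also list the always-call policy, with $(\bar C,\bar M)=(H,0)$.
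> 3. Let $\hat\pi$ be the mean of $G$ in the first batch. Return the mixture $\hat a$ of listed policies that minimizes $\bar C$ subject to $\bar M\le\alpha\hat\pi-2\varepsilon$. If there is none, return always-call.

The algorithm solves $J$ convex programs and one linear program, all of size polynomial in $J$, $m$, $d$ and $H$.

**Theorem 4.1.** *Suppose the training tasks are i.i.d. and observed with their tails, and that*
$$\beta:=\alpha-\frac{4\varepsilon+3\sqrt A}{\pi}>0.$$
*Algorithm 1 uses $O\big(d\varepsilon^{-4}\log^6\frac{2dH}{\varepsilon\zeta}\big)$ tasks, and with probability at least $1-\zeta$,*
$$M(\hat a)\le\alpha\pi-\varepsilon\qquad\text{and}\qquad C(\hat a)\le\mathrm{OPT}(\beta).$$

The benchmark ranges over all adaptive policies. No bound on the norm of $\phi$ or $\theta$ is needed.

**Online control.** Tasks $\omega_1,\omega_2,\dots$ now arrive in sequence. Let $\widehat{\mathrm{MSE}}(T)$ be the number of the first $T$ tasks that contain a miss, divided by $\sum_{t\le T}G_t$, with $0/0=0$. An *audit* calls support at every step of a task. It reveals the reference run, and hence whether any given policy would have missed.

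> **Algorithm 2.** Inputs: $\alpha,\delta,\varepsilon\in(0,1)$ and $n$. Set $\nu=\varepsilon/4$, $\delta_j=\delta/((j+1)(j+2))$ and $Q=0$. For epochs $j=0,1,\dots$:
>
> 1. Add $2^j\log(1/\delta_j)/\nu$ to $Q$.
> 2. For each of the next $n2^j$ tasks:
>    - If $j\ge1$ and $Q\le0$, draw $a_t$ from $\hat a$. Otherwise let $a_t$ be always-call.
>    - With probability $2^{-j}$, audit the task, compute $u_t=\mathrm{miss}(a_t,\omega_t)-\alpha G_t$, and subtract $2^j\log(1-\nu u_t)/\nu$ from $Q$. Otherwise run $a_t$.
> 3. If $j=0$, obtain $\hat a$ by running Algorithm 1 on tasks from this epoch.

**Theorem 4.2.** *(a) Let each task depend arbitrarily on the past, but be fixed before its own audit coin is tossed. For any $n$ and any $\hat a$, with probability at least $1-\delta$,*
$$\widehat{\mathrm{MSE}}(T)\le\alpha\quad\text{for all }T.$$

*(b) Suppose the tasks are i.i.d., tails are available in epoch $0$, and $\beta>0$. Fix $T\ge2$, take $\zeta=1/T$, and let $n=\max\{Jm,\lceil24\Lambda/\varepsilon^2\rceil\}$ with $\Lambda=\log(T/\delta_{\lfloor\log_2T\rfloor})$. The expected total cost of the first $T$ tasks is at most*
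$$T\cdot\mathrm{OPT}(\beta)+(n+2)H\log_2(2T)=T\cdot\mathrm{OPT}(\beta)+\tilde O(dH/\varepsilon^4).$$

If $A=0$ and $\varepsilon\le\alpha\pi/8$, convexity of $\mathrm{OPT}$ gives $\mathrm{OPT}(\beta)\le\mathrm{OPT}(\alpha)+8\varepsilon\,\mathrm{OPT}(\alpha/2)/(\alpha\pi)$. For large $T$, the choice $\varepsilon=(dH/T)^{1/5}$ therefore exceeds $T\cdot\mathrm{OPT}(\alpha)$ by
$$\tilde O\Big(\big(1+\tfrac{\mathrm{OPT}(\alpha/2)}{\alpha\pi}\big)(dH)^{1/5}\,T^{4/5}\Big).$$

## 5 Arbitrary Behavior After a Miss

Now let a failed run continue in any way, possibly in response to further calls. The task still counts as missed, so $M$ depends only on the reference run and Theorem 4.2(a) is unchanged. Let $C_0(a)$ be the expected cost of $a$ when all tails are made empty. This is a lower bound on its true cost.

**Proposition 5.1.** *Let $\rho=e/(e-1)$.*

*(a) For every policy $a$ there is a random cap, whose law depends only on $a$ and the law of the reference run, such that the capped policy has $C\le\rho\,C_0(a)$ and $M\le\rho\,M(a)$ under every continuation.*

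*(b) If calls after a miss can return corrections, minimizing $C+\lambda M$ is NP-hard, even when $\lambda$, the costs and the tasks are listed explicitly. In the model of Section 3, the same problem is a minimum cut.*

Apply part (a) to the policy that Theorem 3.2 gives for empty tails. The result has error at most $\rho\alpha$ and cost at most $\rho$ times the true optimum at level $\alpha$. It uses no information about what follows a miss.

## 6 Limitations and Future Work

Irreversibility is needed for a single score to exist. Consider three unit-cost steps with constant observations and at most one error, which occurs with small probability. Any call in a hidden window repairs it. The window is $\{1,2\}$ or $\{2,3\}$ with probability $0.3$ each, and $\{1\}$ or $\{3\}$ with probability $0.2$ each. The optimal policy calls at step $2$ when $\alpha=0.4$, and at steps $1$ and $3$ when $\alpha=0$. These policies are not nested.

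We do not know whether a convex method can improve $\varepsilon^{-4}$ to $\varepsilon^{-2}$, or keep the polylogarithmic dependence on $H$ without rollouts. Our cost guarantee is for i.i.d. streams only. The model also excludes an agent that changes its behavior after a call that returned no correction.

## 7 Extended Related Works

**Submodularity and surrogate losses.** Nested minimizers of parametric submodular problems go back to Topkis [6] and, for cuts, to Gallo, Grigoriadis and Tarjan [7]. Their link to a single convex problem through the Lovász extension is surveyed by Bach [8]. Writing a scoring rule as an integral of threshold decisions is due to Schervish [9]. The Lovász hinge [10] applies the extension to the set of mispredictions and is generally inconsistent [11]. We apply it to the set of calls.

**Auditing and caps.** Algorithm 2 uses the standard betting construction of confidence sequences [12], applied to risk control with sampled labels in [13]. The cap distribution in the proof of Proposition 5.1(a) is the randomized ski-rental distribution of Karlin et al. [14].

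## Appendix A: Proofs

We use one elementary lemma throughout.

**Lemma A.1.** *Let $\mathcal Z\subset[0,\infty)^2$ be nonempty and bounded, with envelope $U(\tau)=\inf_{(C,M)\in\mathcal Z}(\tau C+M)$ for $\tau>0$.*

*(i) $U$ is nondecreasing. If $U\le b$, it is $b$-Lipschitz as a function of $\log\tau$.*

*(ii) If $U(\tau)\le\tau C'+M'$ for all $\tau>0$, the closed convex hull of $\mathcal Z$ contains a point coordinatewise at most $(C',M')$.*

*Proof.* For $r\ge1$ we have $U(\tau)\le U(r\tau)\le rU(\tau)$. Hence $U(r\tau)-U(\tau)\le(1-1/r)b\le b\log r$, which gives (i).

If (ii) fails, a line strictly separates the compact hull from the closed quadrant below $(C',M')$. Its normal is nonnegative, and by boundedness it can be perturbed to be positive. This gives a $\tau$ with $U(\tau)>\tau C'+M'$. ∎

In particular, the difference of two envelopes bounded by $b$ is $b$-Lipschitz in $\log\tau$, because both are nondecreasing.

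### A.1 Proof of Proposition 3.1

Take empty tails and two task types, visible from the first observation. With probability $p=\alpha/(2-\alpha)$, the task has $H$ steps, all with $g_h=1$. Otherwise it has one step, with $g_1\sim\mathrm{Bernoulli}(1/2)$. Then $p/\pi=\alpha$, so calling only on short tasks is feasible and costs at most $1$.

A threshold above $1/2$ has error at least $1-\alpha\ge3/4$. A rule with error at most $1/2$ must therefore use a threshold at most $1/2$ with probability at least $1/3$. In that case it pays $H$ on each long task, so its cost is at least $pH/3\ge\alpha H/6$. ∎

### A.2 Proof of Theorem 3.2

We replace the cost by a submodular function, construct nested minimizers, and identify $L$ as an integral of Lagrangians. For deterministic $a$, define
$$K(a,\omega)=\sum_hc(X_h)a(X_h)+\sum_{h\in B}\sum_{x\in D_h}c(x)\,(1-a(X_h))\,a(x),$$
$$R_\tau(a)=\tau\,\mathbb EK(a,\omega)+M(a),\qquad V(\tau)=\inf_a\{\tau C(a)+M(a)\}.$$
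Randomization does not change $V$. Comparing with always-call and never-call gives $V(\tau)\le\min\{\tau H,\pi\}$. Since $c\ge1$, we have $\mathrm{cost}+\mathrm{miss}\ge G$, so $V(\tau)=\pi$ for $\tau\ge1$.

*Claim 1. $K\ge\mathrm{cost}$ on every task, and $\inf_aR_\tau(a)=V(\tau)$.*

If $f$ is the first step of $B$ that $a$ skips, then
$$\mathrm{cost}(a,\omega)=\sum_{h<f}c(X_h)a(X_h)+\sum_{x\in D_f}c(x)a(x).$$
All these terms occur in $K$. If there is no miss, then $K=\mathrm{cost}$. This proves the inequality.

Next let $\bar a(x)=a(x)\prod_{x'}a(x')$, where $x'$ ranges over the prefixes of $x$ that are followed by the flag $1$. Corrections are received only on calls, so $\bar a=a$ at every history that $a$ visits. The two policies therefore have the same runs.

For $h>f$, the history $X_h$ and all histories in $D_h$ extend $(X_f,1)$, so $\bar a$ vanishes on them. For $h\in B$ with $h<f$, the factor $1-\bar a(X_h)$ vanishes. Hence $K(\bar a,\omega)=\mathrm{cost}(a,\omega)$ for every $\omega$, and $R_\tau(\bar a)=\tau C(a)+M(a)$. ⋄

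Call $a$ *$\tau$-optimal* if $R_\tau(a)=V(\tau)$.

*Claim 2. There is a score $s$ such that $\mathbf 1\{s>\tau\}$ is $\tau$-optimal for every $\tau>0$.*

On binary variables, $y$, $(1-y)z$ and $1-\prod_iy_i$ are submodular. Consequently
$$R_\tau(a\vee b)+R_\tau(a\wedge b)\le R_\tau(a)+R_\tau(b).\tag{1}$$
Each task contains finitely many histories, and $K\le H+H^2$. By bounded convergence, $R_\tau(a)$ is jointly continuous under convergence of $\tau$ and pointwise convergence of sequences of policies. Also, $V$ is continuous by Lemma A.1.

By (1), the excess $R_\tau-V(\tau)$ is subadditive under $\vee$. Choose $a_i$ with excess at most $2^{-i}$. Then $\sup_{i\ge n}a_i$ has excess at most $2^{1-n}$, so $\limsup_ia_i$ is $\tau$-optimal.

Now let $\tau<\tau'$, let $a$ be $\tau$-optimal, and let $b$ be $\tau'$-optimal. Put $F_\tau=R_\tau/\tau$. Using (1) at $\tau'$ and $M(a\vee b)\le M(a)$,
$$F_\tau(a\vee b)+F_{\tau'}(a\wedge b)=F_{\tau'}(a\vee b)+F_{\tau'}(a\wedge b)+\big(\tfrac1\tau-\tfrac1{\tau'}\big)M(a\vee b)\le F_\tau(a)+F_{\tau'}(b).$$
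Since $F_{\tau'}(a\wedge b)\ge F_{\tau'}(b)$, the policy $a\vee b$ is $\tau$-optimal.

For each rational $q>0$, pick a $q$-optimal $a_q$, taking $a_q\equiv0$ for $q\ge1$. Set $s(x)=\sup\{q:a_q(x)=1\}$, with $\sup\emptyset=0$. Then $\mathbf 1\{s>\tau\}=\sup_{q>\tau}a_q$. Every finite maximum of the $a_q$ is optimal at its smallest index. Exhausting the rationals above $\tau$ and using continuity proves the claim. ⋄

*Claim 3. $L^\star=\int_0^1V(\tau)\,d\tau/\tau\le H$, this value is attained, and*
$$L(s)-L^\star=\int_0^\infty\big[R_\tau(\mathbf 1\{s>\tau\})-V(\tau)\big]\frac{d\tau}{\tau}.\tag{2}$$

Write $a^\tau=\mathbf 1\{s>\tau\}$. For real $z$ and $y>0$,
$$\int_0^\infty\!\mathbf 1\{z>\tau\}\,d\tau=z_+,\qquad\int_0^\infty\!\mathbf 1\{y\le\tau<z\}\,d\tau=(z-y)_+,$$
$$\int_0^\infty\!\big(\mathbf 1\{y\le\tau\}-\mathbf 1\{\tau>1\}\big)\frac{d\tau}\tau=-\log y.$$
Applying these to the three terms of $\ell$ gives
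$$\ell(s,\omega)=\int_0^\infty\big[\tau K(a^\tau,\omega)+\mathrm{miss}(a^\tau,\omega)-G\,\mathbf 1\{\tau>1\}\big]\frac{d\tau}\tau.\tag{3}$$
If $\min_{h\in B}s(X_h)\le0$, both sides are infinite. The integrand is nonnegative because $K+\mathrm{miss}\ge G$. Take expectations by Tonelli's theorem. Claim 1 gives $L(s)\ge\int_0^1V(\tau)\,d\tau/\tau$, and Claim 2 gives a score with equality. Subtracting yields (2). ⋄

*Part (a).* By (2), $\mathbf 1\{s^\star>\tau\}$ is $\tau$-optimal for almost every $\tau$. Taking limits from above and from below, both $\mathbf 1\{s^\star>\tau\}$ and $\mathbf 1\{s^\star\ge\tau\}$ are $\tau$-optimal for every $\tau>0$. By Claim 1, both satisfy $\tau C+M=V(\tau)$.

Given $G=1$, the variable $S=\min_{h\in B}s^\star(X_h)$ is almost surely positive, since $L(s^\star)<\infty$. Choose $\tau>0$ with
$$\mathbb P(S<\tau\mid G=1)\le\alpha\le\mathbb P(S\le\tau\mid G=1).$$
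These two probabilities are the errors of the two policies, so some mixture $a^\star$ has $M(a^\star)=\alpha\pi$. Every feasible $a$ satisfies
$$\tau C(a)\ge V(\tau)-\alpha\pi=\tau C(a^\star).$$

*Part (b).* Let $U$ be the envelope of the pairs $(C,M)$ of the threshold policies of $s$, including never-call. Then $V\le U\le\pi$ and $U(\tau)\le R_\tau(a^\tau)$.

The difference $U-V$ is $\pi$-Lipschitz in $\log\tau$. If it equals $\gamma$ at some point, its integral against $d\tau/\tau$ is at least $\gamma^2/\pi$. Hence (2) gives, for every $\tau$,
$$U(\tau)\le V(\tau)+\sqrt{\pi(L(s)-L^\star)}\le\tau\,\mathrm{OPT}(\alpha)+\alpha\pi+\sqrt{\pi(L(s)-L^\star)}.$$
Lemma A.1(ii) finishes the proof. The strict inequality on $\alpha'$ absorbs the passage to the closure. ∎

For the variant with discovery at the $\kappa$-th call, replace each tail term of $K$ by $(1-a(X_h))\min\{\kappa,\sum_{x\in D_h}a(x)\}$. The minimum is monotone and submodular, so all mixed second differences of this product are nonpositive and (1) still holds. Its integral over $\tau$ is the sum of the $\kappa$ largest values of $(s(x)-s(X_h))_+$. The rest is unchanged.

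### A.3 Proof of Theorem 4.1

The stated sample size follows from the definitions of $m$ and $J$. The loss can be of order $H^2$ even for bounded scores, so we avoid concentration for the loss and use it only for events. Fix one batch, and let $U$ be the envelope of its certificates, including $(H,0)$.

*Claim 1. On an event $\mathcal E$ of probability at least $1-\zeta/(2Jm)$, every certificate in the batch bounds the true $(C,M)$ of its policy from above, and $|\hat{\mathbb E}G-\pi|\le\Delta$.*

Consider the events $\{\mathrm{miss}(a)=1\}$ and $\{\mathrm{cost}(a)>z\}$, over all $z$ and all halfspace policies $a=\mathbf 1\{\langle\theta,\phi\rangle>\tau\}$. This class contains $\{G=1\}$.

Any $2m$ tasks contain at most $2mH^2$ histories. By Sauer's lemma, halfspaces label these in at most $(2mH^2+1)^{d+1}$ ways. Each labeling produces at most $2m+2$ traces of our events. The growth function therefore satisfies $\Pi(2m)\le(4mH^2)^{d+2}$.

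The Vapnik–Chervonenkis inequality [15] states that, when $m\Delta^2\ge2$,
$$\mathbb P\big(\sup|\hat{\mathbb P}-\mathbb P|>\Delta\big)\le4\Pi(2m)e^{-m\Delta^2/8}.$$
The right side is at most $\zeta/(2Jm)$. Let $\mathcal E$ be the event that all deviations are at most $\Delta$.

A cap $k$ changes the run of $a$ only if $\mathrm{cost}(a)>k$. The capped policy thus spends at most $\min\{\mathrm{cost}(a),k\}=\int_0^k\mathbf 1\{\mathrm{cost}(a)>z\}\,dz$. Its miss indicator is at most $\mathrm{miss}(a)+\mathbf 1\{\mathrm{cost}(a)>k\}$. Taking expectations proves the claim. ⋄

*Claim 2. For every batch and every $\tau>0$, the policy $a=\mathbf 1\{s_{\hat\theta}>\tau\}$ satisfies*
$$U(\tau)\le\hat{\mathbb E}[\tau\,\mathrm{cost}(a)+\mathrm{miss}(a)]+\eta.$$

Put $Z=\tau\,\mathrm{cost}(a)$ and $r=\lceil\log_2m\rceil$. Some $z\in\{0,2,\dots,2r\}$ satisfies
$$\hat{\mathbb P}(Z>z)\le\hat{\mathbb E}(Z-z)_+.$$
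Otherwise $\hat{\mathbb P}(Z>z)>2\hat{\mathbb P}(Z>z+2)$ for all these $z$. This would give $0<\hat{\mathbb P}(Z>2r)<2^{-r}\le1/m$, which is impossible for a frequency in a batch of size $m$.

With the cap $k=z/\tau$,
$$\tau\bar C+\bar M=\hat{\mathbb E}\min\{Z,z\}+\hat{\mathbb P}(Z>z)+\hat{\mathbb E}\,\mathrm{miss}(a)+(z+2)\Delta\le\hat{\mathbb E}Z+\hat{\mathbb E}\,\mathrm{miss}(a)+\eta.$$
Rounding the threshold down to a listed value leaves $a$ unchanged on the batch. Rounding $k$ down to a listed value preserves $\bar M$ and does not increase $\bar C$. ⋄

*Claim 3. With probability at least $1-\zeta$, the event $\mathcal E$ holds in every batch, and some batch has $U\le V+\varepsilon+3\sqrt A$ on $(0,\infty)$.*

Let $\tau_0=1/(mH)$ and $Y=\int_{\tau_0}^1(U-V)\,d\tau/\tau$. Claim 2, the bound $\mathrm{cost}\le K$ and the nonnegativity of the integrand in (3) give
$$\int_{\tau_0}^1U\,\frac{d\tau}\tau\le\hat{\mathbb E}\,\ell(s_{\hat\theta},\omega)+\eta\log(mH).$$
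The expectation of $\hat{\mathbb E}\,\ell(s_{\hat\theta},\omega)$ is at most $L^\star+A+1/m$. Since $V(\tau)\le\tau H$, we also have $\int_{\tau_0}^1V\,d\tau/\tau\ge L^\star-1/m$. Finally, $Y\ge-\log(mH)$ always, and $\mathbb P(\mathcal E^c)\le1/m$. Using $\eta\ge2/m$ and $\log(mH)\ge2$,
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le A+\eta\log(mH)+\frac{2+\log(mH)}m\le A+2\eta\log(mH)\le A+\frac{\varepsilon^2}8.$$

On $\mathcal E$ we have $U\ge V$, so $Y\ge0$. By Markov's inequality, $\mathbb P(\mathcal E\text{ and }Y>2A+\varepsilon^2/4)\le1/2$. The batches are independent. Outside an event of probability $\zeta/2+2^{-J}\le\zeta$, all batches therefore satisfy $\mathcal E$, and one has $Y\le2A+\varepsilon^2/4$.

In that batch, the largest threshold with cap $0$ gives $U\le\hat{\mathbb E}G+2\Delta\le\pi+3\Delta\le2$. We bound $U-V$ on three ranges.

- On $[\tau_0,1]$, the difference lies in $[0,2]$ and is $2$-Lipschitz in $\log\tau$. The interval has logarithmic length at least $2$. A value $\gamma$ therefore forces $Y\ge\gamma^2/4$, so $\gamma\le\sqrt{8A+\varepsilon^2}\le\varepsilon+3\sqrt A$.
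- For $\tau<\tau_0$, we have $U(\tau)\le\tau H\le1/m\le\varepsilon$.
- For $\tau>1$, we have $U(\tau)-V(\tau)\le3\Delta\le\varepsilon$. ⋄

On the event of Claim 3, that batch satisfies
$$U(\tau)\le\tau\,\mathrm{OPT}(\beta)+\beta\pi+\varepsilon+3\sqrt A=\tau\,\mathrm{OPT}(\beta)+\alpha\pi-3\varepsilon.$$
The list is finite, so Lemma A.1(ii) gives a mixture with $\bar C\le\mathrm{OPT}(\beta)$ and $\bar M\le\alpha\pi-3\varepsilon$. Since $|\hat\pi-\pi|\le\Delta\le\varepsilon$, this mixture is feasible in step 3. By Claim 1, the output satisfies $C(\hat a)\le\mathrm{OPT}(\beta)$ and $M(\hat a)\le\alpha\hat\pi-2\varepsilon\le\alpha\pi-\varepsilon$. ∎

### A.4 Proof of Theorem 4.2

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$. Define $u_t=\mathrm{miss}(a_t,\omega_t)-\alpha G_t\in[-1,1]$ on every task, audited or not. Let $\xi_t$ indicate an audit, and let $Q_t$ be the value of $Q$ just after task $t$. Within epoch $j$, write $\mu=2^{-j}$.

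*Part (a).* Given the past, $\omega_t$ and $a_t$,
$$\mathbb E\big[e^{\nu\mu u_t}(1-\nu\xi_tu_t)\big]=e^{\nu\mu u_t}(1-\nu\mu u_t)\le1.$$
The running product of these factors over epoch $j$ is thus a nonnegative supermartingale. With probability at least $1-\delta_j$, every prefix of the epoch satisfies
$$\sum u_t\le\frac{\log(1/\delta_j)-\sum\log(1-\nu\xi_tu_t)}{\nu\mu}.$$
The right side is the amount added to $Q$ so far in the epoch. Since $\sum_j\delta_j=\delta$, with probability at least $1-\delta$ we have $\sum_{i\le t}u_i\le Q_t$ for all $t$.

Let $E_t$ be the number of actual misses up to task $t$, minus $\alpha\sum_{i\le t}G_i$. Audits never miss, so $E_t\le\sum_{i\le t}u_i\le Q_t$. An actual miss can occur only on an unaudited task that starts with $Q\le0$, and then $E_t\le Q_t\le0$. On every other task $E_t$ does not increase. Since $E_0=0$, it follows that $E_t\le0$ for all $t$.

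*Part (b).* Because $\beta>0$, always-call has $\mathbb Eu_t=-\alpha\pi\le-\varepsilon$. If the conclusion of Theorem 4.1 holds, $\hat a$ also has $\mathbb Eu_t\le-\varepsilon$. In either case, the inequality $1/(1-y)\le1+y+2y^2$ for $y\le1/2$ gives
$$\mathbb E\big[(1-\nu\xi_tu_t)^{-1}\mid\text{past}\big]\le1+\mu(-\nu\varepsilon+2\nu^2)\le e^{-\mu\varepsilon^2/8}.$$
Apply Ville's inequality in epoch $0$, and in each later epoch conditionally on a successful fit. In a given epoch, with probability at least $1-1/T$, its first $i$ tasks satisfy
$$-\sum\log(1-\nu\xi_tu_t)\le\log T-i\mu\varepsilon^2/8\qquad\text{for all }i.$$
Only epochs $j\le\log_2T$ start by task $T$. All these bounds and the conclusion of Theorem 4.1 thus hold together, except with probability $(1+\log_2(2T))/T$.

When they hold, any prefix of epoch $j$ adds at most $2^j\Lambda/\nu$ to $Q$. The complete epoch adds at most $2^j(\Lambda-n\varepsilon^2/8)/\nu\le-2^{j+1}\Lambda/\nu$. Hence $Q\le0$ from the start of epoch $1$ through task $T$, and every unaudited task uses $\hat a$.

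Running a successfully fitted $\hat a$ contributes at most $T\cdot\mathrm{OPT}(\beta)$ to the expected cost. Audits contribute at most $nH\log_2(2T)$. The exceptional event contributes at most $H(1+\log_2(2T))$. Summing gives the bound. ∎

### A.5 Proof of Proposition 5.1

*Part (a).* Let $w$ be the cost of the uncapped run if it has no miss, and $w=\infty$ otherwise. Under any continuation, the policy capped at $k$ has $(C,M)$ at most $(\mathbb E\min\{w,k\},\mathbb P(w>k))$. Let $\mathcal Z$ be the set of these pairs for $k\in[0,H]$. Larger caps give pairs dominated by the one at $H$.

Fix $\tau>0$ and take $k=z/\tau$, where $z$ has density $e^z/(e-1)$ on $[0,1]$. With $y=\min\{\tau w,1\}$,
$$\mathbb E_z\big[\tau\min\{w,k\}+\mathbf 1\{w>k\}\big]=\frac{\int_0^y(z+1)e^z\,dz+y(e-e^y)}{e-1}=\rho y.$$
Since $\mathbb Ey\le\tau C_0(a)+M(a)$, Lemma A.1(ii) applies to the point $(\rho C_0(a),\rho M(a))$.

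As functions of $k$, the first coordinate of the pair is continuous and the second is lower semicontinuous. Every point in the closure of $\mathcal Z$ is therefore coordinatewise at least some point of $\mathcal Z$. Hence an actual mixture of caps attains the bound.

*Part (b).* We reduce from vertex cover on a graph with vertices $1,\dots,v$ and $E\ge1$ edges. Put $p=1/(2v+2)$, $W=2vE/p$ and $\lambda=2(v+W)$. Steps $0,\dots,v+1$ have constant observations and costs $\lambda+1,1,\dots,1,W$.

With probability $1-p$, the task needs a correction only at step $v+1$. Otherwise it needs one at step $0$. If that is missed, the run continues through all steps, and calls return corrections exactly at the endpoints of a uniformly random edge.

Never-call has objective value $\lambda$, so an optimal policy skips step $0$. It stops calling after any correction at a vertex. If it has seen no correction, it calls at step $v+1$, because $v+W+p\lambda<\lambda$. It is thus described by the set $S$ of vertices at which it calls, and its value is
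$$p\lambda+(1-p)(W+|S|)+2v\cdot\#\{\text{edges not covered by }S\}+r_S,\qquad0\le r_S\le pv.$$
Since $(1-p)|S|+r_S\le v$, every minimizer is a cover. Since $pv<1-p$, it is a smallest one.

In the model of Section 3, Claim 1 of Appendix A.2 reduces the problem to minimizing $\mathbb EK+\lambda M$. Every term of $K$ is the capacity of a directed edge in a cut. Each miss term is
$$\mathrm{miss}(a,\omega)=\min_{y\in\{0,1\}}\Big[(1-y)+\sum_{h\in B}y\,(1-a(X_h))\Big],$$
which has the same form after adding one node per task. The problem is therefore a minimum cut. ∎
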